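# Sharp Thresholds and Schedule-Free Guarantees for Langevin Temperature Annealing in InfoNCE

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Langevin dynamics for the InfoNCE loss with a nondecreasing inverse temperature $\beta(t)$. When the limiting potential has an energy barrier $D>0$ and the similarity is analytic, we show that the critical schedule for global convergence is $\sqrt{\ln t/D}-E/(2D)$, where $E$ is an entropic correction to the barrier. Even the additive constant is sharp. For $C^2$ similarities we locate the threshold within a bounded window. In particular, every logarithmic schedule fails when $D>0$, which corrects a recent convergence theorem. For $N$ unit embeddings in $\mathbb R^d$ with cosine similarity and $d>N$, we prove that every schedule converges, however fast, with an explicit finite-time bound. This dimension requirement is optimal up to a factor of two.

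## 1 Introduction

Contrastive learning trains embeddings $Z=(z_1,\dots,z_N)$ so that each anchor is more similar to its positive than to the other candidates. Given a set $\mathcal P$ of positive pairs and similarities $s_{ik}=\mathrm{sim}(z_i,z_k)$, the InfoNCE loss [19, 3] at inverse temperature $\beta$ is

$$\mathcal L_\beta(Z)=\frac1{|\mathcal P|}\sum_{(i,j)\in\mathcal P}\Big[\ln\sum_{k\ne i}e^{\beta s_{ik}}-\beta s_{ij}\Big].\tag{1}$$

Varying $\beta$ during training can improve the learned representation [14]. Chaudhry [2] modeled annealed training by the diffusion

$$\mathrm dZ_t=-\nabla\mathcal L_{\beta(t)}(Z_t)\,\mathrm dt+\sqrt{2/\beta(t)}\,\mathrm dW_t\tag{2}$$

on a compact manifold. The main theorem of [2] assumes that $U_0=\lim_{\beta\to\infty}\mathcal L_\beta/\beta$ has a positive largest barrier $D$. It asserts that the schedule $c\ln(t+K)$ drives $Z_t$ to the minimizers of $U_0$ when $c\le1/D$.

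That statement needs correction. Its proof uses the Gibbs weight $e^{-\mathcal L_\beta}\approx e^{-\beta U_0}$, whereas the invariant weight of (2) is $e^{-\beta\mathcal L_\beta}\approx e^{-\beta^2U_0}$. We prove that, when $D>0$, the asserted convergence fails for every $c>0$.

For a fixed potential, critical cooling rates go back to Hajek [10], Chiang, Hwang and Sheu [4], and Holley, Kusuoka and Stroock [11]; see also Miclo [17]. Wang and Zhu [20] recently treated smooth potentials with degenerate minima, including an integral test for crossings between two wells at critical cooling. Time-dependent energies are studied in [8, 16, 5]. Once $\beta^2$ is recognized as the effective inverse temperature, this theory suggests the leading term $\sqrt{\ln t/D}$. It does not determine the threshold for (2), because $U_0$ is nonsmooth and the Gibbs exponent differs from $\beta^2U_0$ by a term of order $\beta$. That term can change escape times by more than any polynomial prefactor.

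On spheres, high dimension is known to remove spurious local minima from factorized convex problems [13] and from the supervised contrastive loss [1]. Li and Erdogdu [15] analyze fixed-temperature Langevin dynamics for factorized semidefinite programs. These results concern a fixed objective and do not address arbitrarily fast cooling of an objective that becomes nonsmooth.

We make three contributions.

1. We find the critical schedule for (2), including its second-order term, among all continuous nondecreasing schedules (Theorem 2). No nondegeneracy of critical points and no bound on $\beta'$ is assumed.
2. For cosine similarity with $d>N$, we remove the restriction on the cooling rate altogether and bound the error at every finite time (Theorem 4).
3. For SimCLR pairs with $N\ge2d$, we show that a barrier always exists (Proposition 5). In the smallest case we compute both terms of the threshold (Proposition 6).

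## 2 Theoretical Framework

### 2.1 Energy and Entropy in InfoNCE

The limiting potential is

$$U_0(Z)=\frac1{|\mathcal P|}\sum_{(i,j)\in\mathcal P}\Big[\max_{k\ne i}s_{ik}-s_{ij}\Big].$$

It is nonnegative and vanishes when all embeddings coincide. Its set of minimizers is therefore $U^*=\{U_0=0\}$, the configurations in which each positive is a most similar candidate for its anchor.

Let $p_{ik}\propto e^{\beta s_{ik}}$, $k\ne i$, be the softmax weights. Let $S_\beta$ be the average over $(i,j)\in\mathcal P$ of the entropy $-\sum_kp_{ik}\ln p_{ik}$. Write $F_\beta=\mathcal L_\beta/\beta$ and $L_N=\ln(N-1)$. Directly from (1),

$$0\le\mathcal L_\beta-\beta U_0\le L_N,\qquad 0\le S_\beta\le L_N,\qquad \beta\,\partial_\beta\mathcal L_\beta=\mathcal L_\beta-S_\beta,\qquad \partial_\beta F_\beta=-\frac{S_\beta}{\beta^2}.\tag{3}$$

Thus $F_\beta$ decreases to $U_0$. We track the process through $Y_t=F_{\beta(t)}(Z_t)\ge U_0(Z_t)$.

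### 2.2 The Langevin Model, Assumptions, and Barriers

Throughout, $Z_t$ solves (2) on $\mathcal M=\mathcal M_0^N$, where $\mathcal M_0$ is compact and connected. The similarity is $C^2$, and the schedule is positive, continuous, nondecreasing and unbounded. Appendix A lists these assumptions formally.

For a Lipschitz function $V$ on $\mathcal M$, define the height needed to reach $U^*$ from $x$:

$$h_V(x)=\inf\big\{\max V\circ\omega:\ \omega\text{ is a continuous path from }x\text{ to }U^*\big\}.$$

The energy barrier, the barrier at finite temperature, and the entropic correction are

$$D=\max_{\mathcal M}(h_{U_0}-U_0),\qquad \Gamma(\beta)=\max_{\mathcal M}(h_{\mathcal L_\beta}-\mathcal L_\beta),\qquad E=\limsup_{\beta\to\infty}\big(\Gamma(\beta)-D\beta\big).$$

The constant $D$ is called $\Delta E_{\max}$ in [2]. We allow $D=0$. By (3), $|E|\le L_N$.

We say that a schedule **succeeds** if $U_0(Z_t)\to0$ in probability for every initial law. By compactness, this is equivalent to $\mathrm{dist}(Z_t,U^*)\to0$ in probability. We say that it **traps** if, for every initial law, there is $\epsilon>0$ such that

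$$\mathbb P\big(U_0(Z_t)\ge\epsilon\text{ for all large }t\big)>0.$$

## 3 Main Convergence Guarantees

### 3.1 Stability under Cooling

Both main theorems use the fact that the scaled loss is unlikely to rise, regardless of the later schedule. The constants $A$ and $\nu$ below are defined in (6). For cosine similarity on $S^{d-1}$, one can take $A=4d$ and $\nu=Nd$. The subscript $(s,x)$ means that $Z_s=x$.

**Lemma 1 (Stability under Cooling).** *If $b=\beta(s)\ge2$, then for all $x\in\mathcal M$ and $t\ge s$,*

$$\mathbb E_{s,x}\exp\big[(b^2-1)(Y_t-Y_s)\big]\le e^2(3Ab^6)^\nu.$$

The proof uses an $L^q$ norm whose exponent changes with time, an idea that appears in the annealing analyses [12, 11]. Here the norm is monotone without any spectral gap estimate.

### 3.2 Asymptotic Global Convergence

**Theorem 2 (Second-Order Annealing Threshold).** *Let*

$$\Lambda=\limsup_{t\to\infty}\frac{\ln t-D\beta(t)^2}{\beta(t)}\in[-\infty,\infty].$$

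*(a) If $\Lambda>E$, the schedule succeeds.*

*(b) If $D>0$ and $\Lambda<-L_N$, the schedule traps.*

*(c) Suppose that $D>0$ and that $\mathcal M_0$ and the similarity are real-analytic. Then $\Gamma(\beta)=D\beta+E+o(1)$, and the schedule traps whenever $\Lambda<E$.*

*(d) If a schedule succeeds and $\beta(t)^2/\ln t\to\infty$, then $U_0(Z_t)\to0$ almost surely.*

For $D>0$, factoring the numerator gives $\Lambda=2D\limsup_t\big(\sqrt{\ln t/D}-\beta(t)\big)$. In the analytic case, the critical schedule is therefore

$$\beta_*(t)=\sqrt{\frac{\ln t}{D}}-\frac{E}{2D}.\tag{4}$$

A schedule succeeds if $\liminf_t(\beta(t)-\beta_*(t))<0$, and it traps if this lower limit is positive. This covers cosine and Gaussian similarities on spheres. For $C^2$ similarities, parts (a) and (b) place the transition within $L_N/(2D)$ of $\sqrt{\ln t/D}$.

To prove convergence, we find one long interval of nearly constant temperature during which the process approaches $U^*$. Lemma 1 then controls every later time. Trapping is more delicate, because wells with the same energy barrier can have different entropic corrections. We show that, with positive probability, the process keeps returning to the wells with the largest correction.

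**Corollary 3 (Logarithmic Schedules).** *Let $\beta(t)=c\ln(t+K)$ with $c>0$ and $K>1$. If $D>0$, this schedule traps for every $c$. If $D=0$ and $cE<1$, then $U_0(Z_t)\to0$ almost surely. The condition $cE<1$ holds whenever $c<1/\ln(N-1)$.*

Indeed, $\Lambda=-\infty$ in the first case and $\Lambda=1/c$ in the second. Thus some logarithmic schedule succeeds if and only if $D=0$.

### 3.3 Finite-Time Convergence Rate

For the standard similarity in high dimension, no condition on the cooling rate is needed.

**Theorem 4 (Schedule-Free Convergence).** *Let $\mathcal M_0=S^{d-1}$, $\mathrm{sim}(z,z')=\langle z,z'\rangle$ and $d>N$. For every set $\mathcal P$ of positive pairs, every schedule succeeds. If $\beta(0)\ge2$ and the initial embeddings are independent and uniform, then for all $T>0$,*

$$\mathbb E\,U_0(Z_T)\le\frac{\dfrac N4+T\ln(N-1)+8Nd\displaystyle\int_0^T\frac{\ln(d\,\beta(t))}{\beta(t)}\,\mathrm dt}{\displaystyle\int_0^T\beta(t)\,\mathrm dt}.\tag{5}$$

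The bound concerns the final state and contains no unknown landscape constant. For example, $\beta(t)=2(1+t)^\alpha$ with any $\alpha>0$ gives

$$\mathbb E\,U_0(Z_T)\le\Big(\frac{1+\alpha}2+o(1)\Big)\ln(N-1)\,T^{-\alpha}.$$

By Theorem 2(d), convergence is almost sure for logarithmic and all faster schedules.

The proof uses the log-determinant of the Gram matrix. The drift increases it at rate $4(\mathcal L_\beta-S_\beta)$, and the noise decreases it at rate at most $2Nd/\beta$ on average. Since it is bounded above, the loss cannot remain much larger than $\ln(N-1)$. Lemma 1 converts this time-averaged statement into (5).

## 4 Geometric Analysis

We next show that barriers occur for the standard objective. In the *SimCLR pairing* [3], $N$ is even, the indices are split into pairs $\{i,i'\}$, and $\mathcal P=\{(i,i'):1\le i\le N\}$.

**Proposition 5 (Barriers for Large Batches).** *For cosine similarity on $S^{d-1}$ and the SimCLR pairing, $D>0$ whenever $d\ge2$ and $N\ge2d$.*

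Hence every schedule succeeds when $N<d$, while every logarithmic or polynomial schedule traps when $N\ge2d$. For $d\ge3$ the trap is a cross-polytope. O'Carroll, Srinivas and Vijayaraghavan [18] used this configuration to construct spurious minima for factorized Max-Cut with specially chosen costs. Here its stability comes from ties between nearest negatives.

Such ties also produce the second term of (4).

**Proposition 6 (An Exact Threshold).** *For cosine similarity and the SimCLR pairing with $N=4$ and $d=2$, we have $D=\frac1{16}$ and $E=-\frac12\ln2$. Consequently,*

$$\beta_*(t)=4\sqrt{\ln t}+4\ln2.$$

At the bottom of this trap, all four anchors have two tied nearest negatives. At the pass, only two anchors do. The average entropy drops from $\ln2$ to $\frac12\ln2$, which lowers the barrier.

## 5 Conclusion and Future Work

When the InfoNCE landscape has an energy barrier, the critical schedule for (2) grows like $\sqrt{\ln t}$, with an entropic shift. For cosine similarity with more dimensions than embeddings, cooling can be arbitrarily fast.

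We have not decided the equality case $\Lambda=E$, the sharpness of Theorem 2(a) when $D=0$, or the existence of barriers for $N/2<d\le N$. As in [2], the results concern free embeddings, isotropic noise and continuous time. The target $U^*$ also contains collapsed configurations, so determining which minimizers annealing selects is a natural next question.

## Appendix A: Assumptions for the Convergence Theorems

### A.1 List of Assumptions

**Manifold.** $\mathcal M_0$ is a smooth, compact, connected Riemannian manifold without boundary. The product $\mathcal M=\mathcal M_0^N$, with $N\ge3$, has normalized volume $\mu$.

**Loss.** The similarity is $C^2$, and $\mathcal P$ is a nonempty set of ordered pairs of distinct indices.

**Schedule.** The function $\beta:[0,\infty)\to(0,\infty)$ is continuous, nondecreasing and unbounded.

**Dynamics.** At time $t$, the process has generator $\mathcal A_{\beta(t)}$, where $\mathcal A_\beta=\beta^{-1}\Delta-\nabla\mathcal L_\beta\cdot\nabla$.

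### A.2 Consequences of the Assumptions

Below, $C$ denotes a constant that may change between occurrences. It does not depend on time, temperature or the starting point.

**Derivative and heat kernel bounds.** There are $A\ge1$ and $\nu>0$ such that, for $\beta\ge1$ and $\sigma>0$,

$$|\nabla F_\beta|^2\le A,\qquad \Delta F_\beta\le A\beta,\qquad k_\sigma(x,y)\le(2+1/\sigma)^\nu.\tag{6}$$

Here $k_\sigma$ is the kernel of $e^{\sigma\Delta}$ relative to $\mu$. The last inequality follows from the standard bound $k_\sigma\le C\max(1,\sigma^{-\dim\mathcal M/2})$. For the first two, $\nabla F_\beta$ and $\Delta F_\beta$ are the averages over $\mathcal P$ of

$$\sum_kp_{ik}\nabla s_{ik}-\nabla s_{ij}$$

and

$$\beta\Big(\sum_kp_{ik}|\nabla s_{ik}|^2-\Big|\sum_kp_{ik}\nabla s_{ik}\Big|^2\Big)+\sum_kp_{ik}\Delta s_{ik}-\Delta s_{ij}.$$

For cosine similarity, $|\nabla s_{ik}|^2\le2$ and $\Delta s_{ik}=-2(d-1)s_{ik}$, so $A=4d$ works. Expansion in spherical harmonics bounds the heat kernel of one sphere by

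$$\sum_{l\ge0}\binom{l+d-1}{d-1}e^{-\sigma l}=(1-e^{-\sigma})^{-d}\le(1+1/\sigma)^d.$$

Hence $\nu=Nd$ works.

**Fixed temperature.** The operator $\mathcal A_\beta$ is symmetric for $m_\beta=e^{-\beta^2F_\beta}\mu$, with Dirichlet form $\beta^{-1}\int|\nabla f|^2\,\mathrm dm_\beta$. By (3),

$$\big|\ln(\mathrm dm_\beta/\mathrm dm_{\beta'})\big|\le C|\beta^2-\beta'^2|\qquad(\beta,\beta'\ge1).\tag{7}$$

On a bounded interval, the schedule is a uniform limit of nondecreasing step functions with values in its range. The corresponding diffusions converge in law on path space, by stability of SDEs with Lipschitz coefficients.

**Removing the drift.** Let $\tilde Z$ start from $(s,x)$ with generator $\beta(r)^{-1}\Delta$. Its law at time $u$ has density $k_\sigma(x,\cdot)$, where $\sigma=\int_s^u\mathrm dr/\beta(r)$. Let $M$ be the martingale part of $F_{\beta(r)}(\tilde Z_r)$, with $M_s=0$. For $\beta\ge1$, we have $\mathrm d\langle M\rangle_r\le2A\,\mathrm dr/\beta(r)$. By Girsanov's theorem, the law of $Z$ on $[s,u]$ has density

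$$R=\exp\Big(-\frac12\int_s^u\beta^2\,\mathrm dM-\frac18\int_s^u\beta^4\,\mathrm d\langle M\rangle\Big)\tag{8}$$

relative to that of $\tilde Z$. In particular, the law of $Z_u$ is equivalent to $\mu$ for $u>s$.

**Heights and depths.** Concatenating paths shows that any Lipschitz constant for $V$ is also one for $h_V$. It also shows that

$$h_V(y)=h_V(x)\quad\text{if a path from }x\text{ to }y\text{ stays in }\{V<h_V(x)\}.\tag{9}$$

Write $h=h_{U_0}$ and $h_\beta=h_{\mathcal L_\beta}$. Define the depths $g=h-U_0$ and $g_\beta=h_\beta-\mathcal L_\beta$. By (3),

$$0\le h_\beta-\beta h\le L_N,\qquad |g_\beta-\beta g|\le L_N.\tag{10}$$

## Appendix B: Proofs of Main Convergence Results

### B.1 Proof of Lemma 1 (Stability under Cooling)

We also prove that, for $b=\beta(s)\ge2$, $t\ge s$ and $y\ge0$,

$$\mathbb P_{s,x}(Y_t\ge Y_s+y)\le b^Ce^{-b^2y},\tag{11}$$

$$\mathbb P_{s,x}\Big(\sup_{s\le r\le t}Y_r\ge Y_s+y\Big)\le b^C(1+t-s)e^{-b^2y}.\tag{12}$$

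Set $a=b^2-1$.

**Part 1: Short times.** For $\beta\ge b$,

$$e^{-aF_\beta}\mathcal A_\beta e^{aF_\beta}=\frac a\beta\Delta F_\beta+\frac{a(a-\beta^2)}\beta|\nabla F_\beta|^2\le aA.$$

The additional term $\partial_\beta F_\beta\,\mathrm d\beta(r)$ in Itô's formula is nonpositive. Thus $e^{aY_r-aAr}$ is a supermartingale for $r\ge s$.

Define $u>s$ by

$$\int_s^u\beta(r)^3\,\mathrm dr=\frac1{Ab^2}.$$

Then $aA(u-s)\le1$, which proves the lemma for $t\le u$. Assume from now on that $t>u$.

**Part 2: A monotone norm.** For $\beta\ge b$, define

$$\|f\|_{(\beta)}=\|fe^{-aF_\beta}\|_{L^{\beta^2/a}(\mu)}=\|f\|_{L^{\beta^2/a}(m_\beta)}.$$

The first expression is nondecreasing in $\beta$, because $F_\beta$ decreases and $\mu$ is a probability measure. The second expression and Jensen's inequality show that $e^{r\mathcal A_\beta}$ is a contraction for this norm.

Apply these two facts alternately along a step schedule, and then pass to the limit by bounded convergence. For $v(z)=\mathbb E_{u,z}e^{aY_t}$, this gives

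$$\|v\|_{(\beta(u))}\le\|e^{aF_{\beta(t)}}\|_{(\beta(t))}=1.\tag{13}$$

**Part 3: Starting from a point.** Use (8) on $[s,u]$. Itô's formula for $\tilde Z$ gives

$$a\big[F_{\beta(u)}(\tilde Z_u)-F_b(x)\big]\le aM_u+1.$$

By the Markov property,

$$\mathbb E_{s,x}e^{a(Y_t-Y_s)}\le\mathbb E\big[e^{1+X}\,(ve^{-aF_{\beta(u)}})(\tilde Z_u)\big],\qquad X=\int_s^u(a-\beta^2/2)\,\mathrm dM.$$

Since $|a-\beta^2/2|\le\beta^2/2$, the quadratic variation of $X$ is at most $\frac A2\int_s^u\beta^3\,\mathrm dr=1/(2b^2)$. The exponent conjugate to $q=\beta(u)^2/a$ satisfies $q'\le b^2$. Therefore $\|e^X\|_{q'}\le e^{1/4}$.

Also $\int_s^u\mathrm dr/\beta\ge1/(A\beta(u)^6)$, so $\tilde Z_u$ has density at most $(3A\beta(u)^6)^\nu$. Hölder's inequality and (13) yield

$$\mathbb E_{s,x}e^{a(Y_t-Y_s)}\le e^{5/4}(3A\beta(u)^6)^{\nu a/\beta(u)^2}\le e^2(3Ab^6)^\nu.$$

The last step uses that $\theta\mapsto\theta^{-1}\ln(3A\theta^3)$ decreases on $[4,\infty)$. This proves the lemma.

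**Part 4: Tail bounds.** The events in (11) and (12) are empty unless $y\le\max U_0+L_N$. In that range, $e^{-ay}\le Ce^{-b^2y}$, so Markov's inequality gives (11).

For (12), cover $[s,t]$ by at most $1+aA(t-s)$ intervals of length $1/(aA)$. On each, apply the maximal inequality to the supermartingale of Part 1, and bound its expectation at the left endpoint by the lemma. A union bound finishes the proof. ∎

### B.2 Proof of Lemma 7 (Confinement)

**Lemma 7.** *Fix $0<\gamma<\gamma'$ and $\delta>0$, and let $b=\beta(s)$ be sufficiently large. Suppose that $s<T\le\infty$ and that $t-s\le e^{\gamma\beta(t)^2}$ for all finite $t\in[s,T]$. Then, for every $x$, the following hold together with $\mathbb P_{s,x}$-probability at least $1-e^{-b/2}$:*

- *$Y_t<Y_s+\gamma'$ for all finite $t\in[s,T]$;*
- *$Y_T\le Y_s+\delta$, if $T<\infty$.*

*Proof.* Choose $\rho>1$ and $\gamma''$ with $\rho^2\gamma<\gamma''<\gamma'$. Put

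$$b_i=\rho^ib,\qquad s_i=T\wedge\inf\{t\ge s:\beta(t)=b_i\}.$$

If $s_i<T$, then $\beta(s_i)=b_i$ and $s_{i+1}-s_i\le e^{\gamma\rho^2b_i^2}$. By (11) and (12), we have

$$Y_{s_{i+1}}<Y_{s_i}+1/b_i\qquad\text{and}\qquad\sup_{[s_i,s_{i+1}]}Y<Y_{s_i}+\gamma'',$$

except with probability at most $b_i^C\big(e^{-b_i}+2e^{-(\gamma''-\rho^2\gamma)b_i^2}\big)$. For large $b$, these probabilities sum to at most $e^{-b/2}$, and $\sum_i1/b_i\le\min(\delta,\gamma'-\gamma'')$. Adding the increments proves both claims. ∎

### B.3 Proof of Lemma 8 (Escape)

**Lemma 8.** *There is a constant $C_0$ such that the following holds for large $b$. Let $\Omega\subset\mathcal M$ be open and $\gamma\ge0$. Suppose that each $x\in\Omega$ can be joined, within $\{\mathcal L_b\le\mathcal L_b(x)+\gamma\}$, to the center of a ball of radius $b^{-2}$ disjoint from $\Omega$. If $b^2\le\beta^2\le b^2+1$ on $[s,t]$ and $t-s\ge b^{C_0}e^{b\gamma}$, then*

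$$\sup_x\mathbb P_{s,x}\big(Z_r\in\Omega\text{ for all }r\in[s,t]\big)\le e^{-b^3}.$$

*Proof.* **Part 1: A Poincaré inequality.** We follow the path method of [11]. Cover $\mathcal M$ by at most $b^C$ open balls of radius $b^{-2}/2$. Let $f\in C_c^\infty(\Omega)$, and write $f_B$ for its $\mu$-average on a ball $B$. For intersecting balls $B,B'$ of the cover, the local Poincaré inequality on the tripled ball $3B$ gives

$$\int_B|f-f_B|^2\,\mathrm d\mu+|f_B-f_{B'}|^2\le b^C\int_{3B}|\nabla f|^2\,\mathrm d\mu.$$

Suppose that $B$ contains a point $x\in\Omega$. The path from $x$ yields a chain of distinct, successively intersecting balls of the cover, each meeting the path. The chain starts at $B$ and ends at a ball containing the endpoint, on which $f=0$.

The function $b\mathcal L_b$ is $\sqrt A\,b^2$-Lipschitz. It is therefore at most $b\mathcal L_b(x)+b\gamma+C$ on each tripled ball of the chain, and at least $b\mathcal L_b(x)-C$ on $B$. Telescope $f_B$ along the chain, apply Cauchy–Schwarz, and sum over $B$. This gives

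$$\int f^2\,\mathrm dm_b\le b^Ce^{b\gamma}\int|\nabla f|^2\,\mathrm dm_b.$$

**Part 2: Survival probability.** By (7), for each fixed $\beta$ with $b^2\le\beta^2\le b^2+1$, the semigroup killed outside $\Omega$ decays in $L^2(m_\beta)$ at rate at least $\lambda=b^{-C}e^{-b\gamma}$. Along a nondecreasing step schedule in this range, all changes of reference measure together cost a bounded factor, again by (7).

Let $v(z)$ be the probability of remaining in $\Omega$ during $[s+1,t]$, starting from $(s+1,z)$. For step schedules we obtain

$$\|v\|_{L^2(\mu)}\le\exp\big(Cb^2-\lambda(t-s-1)\big).$$

Remaining in $\Omega$ is an open condition on paths. The portmanteau theorem and Fatou's lemma therefore extend this bound to the given schedule.

On $[s,s+1]$, the density (8) satisfies $\mathbb ER^2\le e^{Cb^3}$, and $\tilde Z_{s+1}$ has density at most $b^C$. By Cauchy–Schwarz, the survival probability from $(s,x)$ is at most $\exp(Cb^3-\lambda(t-s-1))$. Taking $C_0$ large enough proves the lemma. ∎

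### B.4 Proof of Theorem 2 (Second-Order Annealing Threshold)

**Part 1: Convergence in probability.** Suppose that $\Lambda>E$, and choose $E<E_1<E_2<\Lambda$. If $D=0$, then $E\ge0$. Thus, in all cases, $Db^2+E_1b$ is increasing for large $b$.

Fix $\epsilon>0$. For large $b$, balls of radius $b^{-2}$ centered on $U^*$ are disjoint from $\Omega=\{U_0>\epsilon\}$. The path condition of Lemma 8 then holds with $\gamma=Db+E_1>\Gamma(b)$.

There are arbitrarily large $t$ with $t\ge\exp(D\beta(t)^2+E_2\beta(t))$. Split $[t/2,t]$ into at most $\beta(t)^2+1$ intervals, on each of which $\beta^2$ increases by at most one. Let $b$ be the value of $\beta$ at the start of the longest interval. For large $t$, its length is at least

$$\frac{t}{2\beta(t)^2+2}\ge b^{C_0}e^{Db^2+E_1b}.$$

By Lemma 8, the time $\tau=\inf\{r\ge t/2:U_0(Z_r)\le\epsilon\}$ is at most $t$, except with probability $e^{-\beta(t/2)^3}$. By (3), $Y_\tau\le2\epsilon$ when $t$ is large. The strong Markov property and (11) give

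$$\sup_{T\ge t}\mathbb P\big(U_0(Z_T)\ge3\epsilon\big)\le e^{-\beta(t/2)^3}+\sup_{b\ge\beta(t/2)}b^Ce^{-b^2\epsilon}.$$

The right side tends to zero, which proves (a).

**Part 2: Almost sure convergence.** Suppose that $\beta(t)^2/\ln t\to\infty$. For large $s$, Lemma 7 applies with $\gamma=\epsilon/2$, $\gamma'=\epsilon$ and $T=\infty$. Hence

$$\mathbb P\Big(\sup_{t\ge s}U_0(Z_t)>2\epsilon\Big)\le\mathbb P(Y_s>\epsilon)+e^{-\beta(s)/2}.$$

If the schedule succeeds, the right side tends to zero. This proves (d).

**Part 3: The deepest wells.** Assume from now on that $D>0$. The set $\mathcal B=\{g=D\}$ is compact and disjoint from $U^*$. To each $x\in\mathcal B$, associate its component in $\{U_0<h(x)\}$. By (9), $h$ is constant on this component. Two such components are therefore equal or disjoint.

By compactness, there are finitely many of them, say $W_1,\dots,W_m$. There are numbers $u_j>0$ such that, on $W_j$,

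$$h=u_j+D,\qquad U_0=u_j+D-g\ge u_j.\tag{14}$$

On $\partial W_j$ we have $U_0=u_j+D$.

Each $\mathcal B\cap W_j$ is compact, and $W_j$ is open and path-connected. So for some $D'\in(0,D)$, each $\mathcal B\cap W_j$ lies in a single component $V_j\subset W_j$ of $\{U_0<u_j+D'\}$. By compactness, choose $\kappa>0$ with

$$5\kappa\le D-D',\qquad\{g\ge D-5\kappa\}\subset\bigcup_jV_j.\tag{15}$$

It follows that

$$\text{each }x\in W_j\text{ can be joined to each point of }V_j\text{ within }\{U_0\le U_0(x)+D-5\kappa\}.\tag{16}$$

Indeed, if $U_0(x)\le u_j+5\kappa$, then $x\in V_j$ and we use a path in $V_j$. Otherwise any path in $W_j$ works.

Set $\Gamma_j(\beta)=\sup_{W_j}g_\beta$. By (10) and (15), $|\Gamma_j(\beta)-D\beta|\le L_N$, and $\Gamma=\max_j\Gamma_j$ for large $\beta$.

**Part 4: Selecting wells by their entropic correction.** For (b), set $E_0=-L_N$ and $J=\{1,\dots,m\}$.

For (c), we first show that each limit $e_j=\lim_{\beta\to\infty}(\Gamma_j(\beta)-D\beta)$ exists. We use three standard facts.

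- A compact real-analytic manifold embeds analytically in Euclidean space [9]. Its image, and analytic functions on it, are definable in the structure $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal [7].
- In a definable family of sets, the relation of belonging to the same connected component of a fiber is definable. This follows from cell decomposition [6, Ch. 3].
- A bounded definable function of one variable has a limit at infinity, by the monotonicity theorem [6, Ch. 3].

The first fact makes $U_0$ and $(\beta,x)\mapsto\mathcal L_\beta(x)$ definable. The number $h_\beta(x)$ is the infimum of those $y$ for which $x$ lies in a component of $\{\mathcal L_\beta<y\}$ meeting $U^*$. By the second fact, $h_\beta(x)$, $W_j$ and $\Gamma_j$ are definable. The third fact gives the limits $e_j$.

Thus $\Gamma(\beta)-D\beta\to E=\max_je_j$. For (c), set $E_0=E$ and $J=\{j:e_j=E\}$.

In both cases $\Lambda<E_0$. Choose $\eta>0$ with $\Lambda<E_0-4\eta$ and with $e_j<E_0-3\eta$ for every $j\notin J$. By (10), (14) and (15), the following hold for large $b$.

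- **(P1)** For each $j\in J$, some $w\in V_j$ satisfies $g_b(w)>Db+E_0-\eta$.
- **(P2)** If $g_b(x)\ge Db+E_0-3\eta$, then $x\in V_j$ for some $j\in J$, and $U_0(x)\le u_j+C/b$.

For large integers $k$, let $t_k=\inf\{t:\beta(t)^2=k\}$ and $I_k=[t_k,t_{k+1}]$. With $b=\sqrt k$, the bound on $\Lambda$ gives

$$|I_k|\le t_{k+1}\le C\exp\big(Db^2+(E_0-4\eta)b\big).\tag{17}$$

Call $I_k$ *long* if $|I_k|\ge e^{(D-4\kappa)k}$, and *short* otherwise. Let $\mathcal G_k(y)$ be the event that, for some $j\in J$, we have $Z_{t_k}\in W_j$ and $Y_{t_k}\le u_j+y$. The estimates in the next two parts are conditional on the past at $t_k$, and $k$ is large.

**Part 5: A long interval.** Suppose that $I_k$ is long and that $\mathcal G_k(2\kappa)$ holds with index $j$. Choose $w$ by (P1), and put $\Omega=W_j\setminus\overline B(w,b^{-2})$.

By (16), Lemma 8 applies with $\gamma=(D-5\kappa)b+L_N$. Hence the exit time $\tau$ from $\Omega$ is at most $t_k+e^{(D-4\kappa)k}$, except with probability $e^{-b^3}$. Leaving $W_j$ requires $Y$ to rise by at least $D-2\kappa$. By (12), the probability of doing so in this time is at most $2b^Ce^{-2\kappa k}$.

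Outside these two events, $Z_\tau\in W_j\cap\overline B(w,b^{-2})$. Since $g_b$ is $Cb$-Lipschitz,

$$g_b(Z_\tau)\ge Db+E_0-\eta-C/b.\tag{18}$$

Restart at $\tau$. By (11), (12) and (17), except with probability $b^Ce^{-\eta b}$,

$$\sup_{\tau\le r\le t_{k+1}}b(Y_r-Y_\tau)<Db+E_0-2\eta,\qquad b(Y_{t_{k+1}}-Y_\tau)<\eta.\tag{19}$$

On $I_k$, (3) gives $|bY_r-\mathcal L_b(Z_r)|\le L_N/b^2$. Thus (18) and the first inequality in (19) imply that $\mathcal L_b(Z_r)<h_b(Z_\tau)$ throughout $[\tau,t_{k+1}]$. By (9), $h_b(Z_r)$ is constant on this interval.

This has two consequences. First, (10) and (14) give, throughout the interval,

$$U_0(Z_r)\ge h(Z_r)-D\ge h(Z_\tau)-L_N/b-D=u_j-L_N/b.$$

Second, (18) and the second inequality in (19) give $g_b(Z_{t_{k+1}})\ge Db+E_0-3\eta$. By (P2) and (3), the event $\mathcal G_{k+1}(\kappa)$ holds.

**Part 6: A run of short intervals.** Suppose that $I_l$ is short for $k\le l<k'$, where $k'\le\infty$, and that $\mathcal G_k(\kappa)$ holds with index $j$. Every $t$ in this run satisfies

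$$t-t_k\le\sum_{0\le l\le\beta(t)^2}e^{(D-4\kappa)l}\le e^{(D-3\kappa)\beta(t)^2}.$$

Apply Lemma 7 with $\gamma=D-3\kappa$, $\gamma'=D-2\kappa$ and $\delta=\kappa$. Except with probability $e^{-b/2}$, we have $Y_t<u_j+D-\kappa$ throughout the run, so the process stays in $W_j$. On the same event, $\mathcal G_{k'}(2\kappa)$ holds if $k'<\infty$.

**Conclusion of the proof.** Divide $[t_{k_0},\infty)$ into long intervals and maximal runs of short intervals. Start on $\mathcal G_{k_0}(\kappa)$. Each finite run is followed by a long interval, so the conclusion for each piece supplies the hypothesis for the next.

The pieces start at distinct indices. Their total failure probability is therefore at most $\sum_{k\ge k_0}k^Ce^{-c\sqrt k}$ for some $c>0$. This is below $1/2$ for large $k_0$. If no failure occurs, then $U_0(Z_t)\ge\frac12\min_ju_j$ for every $t\ge t_{k_0}$.

Finally, for large $k_0$, the positions allowed by $\mathcal G_{k_0}(\kappa)$ contain a nonempty open set. The law of $Z_{t_{k_0}}$ is equivalent to $\mu$, so this event has positive probability for every initial law. This proves (b) and (c). ∎

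### B.5 Proof of Theorem 4 (Schedule-Free Convergence)

Regard $Z$ as an $N\times d$ matrix with unit rows. Let

$$G=ZZ^\top,\qquad\Psi=-\ln\det G.$$

Hadamard's inequality gives $\Psi\ge0$. The function $\Psi$ is finite and smooth on the open set of linearly independent configurations, which has full measure.

**Part 1: The drift.** Treat the $s_{ik}$, $i\ne k$, as separate variables in (1), and put $c_{ik}=\partial\mathcal L_\beta/\partial s_{ik}$. The Riemannian gradient in $z_i$ is

$$\sum_{k\ne i}(c_{ik}+c_{ki})(z_k-s_{ik}z_i).$$

Thus $\nabla\mathcal L_\beta=QZ$ for a symmetric matrix $Q$ with

$$\operatorname{tr}Q=-2\sum_{i\ne k}c_{ik}s_{ik}=-2\beta\,\partial_\beta\mathcal L_\beta.$$

The last identity holds because the loss depends only on the products $\beta s_{ik}$.

In the direction $QZ$, the derivative of $G$ is $QG+GQ$. Jacobi's determinant formula and (3) give

$$\nabla\mathcal L_\beta\cdot\nabla\Psi=-2\operatorname{tr}Q=4(\mathcal L_\beta-S_\beta).\tag{20}$$

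**Part 2: The noise.** Fix all rows except $z_i$. Let $\Pi$ project onto the orthogonal complement of their span, which has dimension $d-N+1$. As a function of $z_i$, $\Psi$ equals $-\ln|\Pi z_i|^2$ plus a constant.

Apply the Euclidean Laplacian to the homogeneous extension $\ln|z|^2-\ln|\Pi z|^2$. This gives

$$\Delta_{z_i}\Psi=2(d-2)-\frac{2(d-N-1)}{|\Pi z_i|^2}\le2d,$$

where we used $d>N$. Together with (20),

$$\mathcal A_\beta\Psi\le\frac{2Nd}\beta+4L_N-4\beta F_\beta.\tag{21}$$

**Part 3: A time-averaged bound.** Start from $(s,x)$ with $\beta(s)\ge2$ and $\Psi(x)<\infty$. Apply Itô's formula up to $T\wedge\tau_\ell$, where $\tau_\ell$ is the first time that $\Psi\ge\ell$.

The right side of (21) is bounded on $[s,T]$. Hence $\ell\,\mathbb P_{s,x}(\tau_\ell\le T)$ stays bounded as $\ell\to\infty$. Using $\Psi\ge0$ and letting $\ell\to\infty$, we obtain

$$\int_s^T\beta(r)\,\mathbb E_{s,x}Y_r\,\mathrm dr\le\frac{\Psi(x)}4+(T-s)L_N+\frac{Nd}2\int_s^T\frac{\mathrm dr}{\beta(r)}.\tag{22}$$

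**Part 4: The final state.** Apply Lemma 1 at time $r\in[s,T]$, with $A=4d$ and $\nu=Nd$. Jensen's inequality gives

$$\mathbb E_{s,x}Y_T\le\mathbb E_{s,x}Y_r+\frac{2+Nd\ln(12d\,\beta(r)^6)}{\beta(r)^2-1}.$$

Multiply by $\beta(r)$, integrate, and use (22). For $\beta\ge2$, $N\ge3$ and $d\ge4$, we have $\beta/(\beta^2-1)\le4/(3\beta)$ and

$$\frac{Nd}2+\frac43\big(2+Nd\ln(12d\,\beta^6)\big)\le8Nd\ln(d\,\beta).$$

Therefore

$$\mathbb E_{s,x}U_0(Z_T)\int_s^T\beta\,\mathrm dr\le\frac{\Psi(x)}4+(T-s)L_N+8Nd\int_s^T\frac{\ln(d\,\beta)}\beta\,\mathrm dr.\tag{23}$$

The right side is $O(T)$, while $T^{-1}\int_s^T\beta\,\mathrm dr\to\infty$. Thus $\mathbb E_{s,x}U_0(Z_T)\to0$.

For an arbitrary initial law, choose $s>0$ with $\beta(s)\ge2$. Then $Z_s$ has a density, so $\Psi(Z_s)<\infty$ almost surely. Bounded convergence shows that the schedule succeeds.

**Part 5: Uniform initialization.** Write $\det G=\prod_i\xi_i$, where $\xi_i$ is the squared distance from $z_i$ to the span of the preceding rows. Under $\mu$, we have $\xi_1=1$ and $\xi_i\sim\mathrm{Beta}\big(\frac{d-i+1}2,\frac{i-1}2\big)$ for $i\ge2$.

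The digamma function satisfies $\ln(x-\frac12)\le\psi(x)\le\ln x$ for $x\ge1$. Hence

$$\mathbb E_\mu\Psi=\sum_{i=1}^N\Big[\psi\Big(\frac d2\Big)-\psi\Big(\frac{d-i+1}2\Big)\Big]\le\sum_{i=1}^N\ln\frac d{d-i}\le\ln\frac{(N+1)^N}{N!}\le N.$$

Averaging (23) with $s=0$ proves (5). ∎

## Appendix C: Proofs of Supporting Results

### C.1 Proof of Proposition 5 (Barriers for Large Batches)

**Part 1: A sufficient condition.** Choose a set $I$ of anchors and nonempty candidate sets $K_i\not\ni i$. Then

$$\tilde U=\frac1N\sum_{i\in I}\Big(\max_{k\in K_i}s_{ik}-s_{ii'}\Big)\le U_0.$$

Let $X$ be the subconfiguration of embeddings that appear in $\tilde U$. Suppose that a configuration $Z^0$, with subconfiguration $X^0$, has two properties:

- $\tilde U(X^0)=U_0(Z^0)>0$;
- the one-sided derivative of $\tilde U$ at $X^0$ is positive in every tangent direction that is not an infinitesimal rotation.

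The function $\tilde U$ is rotation-invariant and is a maximum of finitely many smooth functions. Expand it along geodesics normal to the rotation orbit $\mathcal O$ of $X^0$. By compactness of the set of unit normals, there are $c,r>0$ with

$$\tilde U(X)\ge\tilde U(X^0)+c\,\mathrm{dist}(X,\mathcal O)\qquad\text{when }\mathrm{dist}(X,\mathcal O)\le r.$$

Every path from $Z^0$ to $U^*$ must leave this neighborhood. Hence $D\ge g(Z^0)\ge cr>0$.

**Part 2: The case $d\ge3$.** Place the first $d-1$ pairs at $\pm e_1,\dots,\pm e_{d-1}$, where the $e_a$ are the standard basis vectors, with partners antipodal. Include these indices in $I$.

If $N=2d$, place the last pair at $\pm e_d$ and include it in $I$ too. If $N>2d$, at least two pairs remain. Place both members of one pair at $-e_d$ and all other remaining embeddings at $e_d$, and select one index at each pole.

In either case we have $2d$ indices forming a cross-polytope $X^0$. For $i\in I$, let $K_i$ consist of the $2d-2$ vertices orthogonal to $z_i$. Then $\tilde U(X^0)=U_0(Z^0)=|I|/N$.

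Label the vertices by $(\sigma,a)$, with $z_{\sigma,a}=\sigma e_a$, and let $v$ be a tangent direction. Antipodal partners have $\dot s_{ii'}=0$. For $a\ne b$, the derivative of $\langle z_{+,a}+z_{-,a},\,z_{+,b}+z_{-,b}\rangle$ also vanishes. Therefore

$$\sum_{i\in I}\sum_{k\in K_i}\dot s_{ik}=0.$$

A maximum is at least the corresponding average, so the derivative $\frac1N\sum_{i\in I}\max_{k\in K_i}\dot s_{ik}$ is nonnegative. If it is zero, then for each $i\in I$ the value $\dot s_{ik}$ is independent of $k\in K_i$.

The orthogonality graph on $I$ is connected, since $I$ contains at least two axes. All these values are thus equal, and hence zero. Every orthogonal pair of vertices meets $I$, so

$$\sigma\langle v_{\sigma,a},e_b\rangle=-\tau\langle v_{\tau,b},e_a\rangle\qquad(a\ne b,\ \sigma,\tau=\pm1).$$

This says that $v_{\sigma,a}=Hz_{\sigma,a}$ for a single antisymmetric matrix $H$. The direction is a rotation, and Part 1 applies.

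**Part 3: The case $d=2$.** Use a regular $N$-gon with antipodal partners. Let $I$ contain all indices, and let $K_i$ be the two neighbors of $i$. Then $\tilde U=U_0=1+\cos(2\pi/N)>0$ at this configuration.

The derivative of each neighboring similarity is $-\sin(2\pi/N)$ times the derivative of the corresponding angular gap. These derivatives sum to zero. As in Part 2, the derivative of $\tilde U$ is positive unless every gap is stationary, in which case the direction is a rotation. ∎

### C.2 Proof of Proposition 6 (An Exact Threshold)

Denote the pairs by $\{1,1'\}$ and $\{2,2'\}$. Call a configuration *interlaced* if its points are distinct and the two pairs alternate around the circle.

**Part 1: Other configurations have depth zero.** By continuity of $g$, it suffices to treat distinct points whose pairs bound disjoint arcs.

Shrinking one of these arcs, of length $\ell\le\pi$, increases no term of $U_0$. Indeed, its distance from each point of the other pair does not decrease. The term of each of its own endpoints is $\cos\min(\ell,r)-\cos\ell$, where the adjacent outer gap $r$ grows while $\ell$ shrinks.

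Shrink the shorter arc to a point. If the other arc has length at most $\pi$, shrink it too, reaching $U^*$. Otherwise the double point lies on the short arc between the other two points, at distances $p,q$ with $p+q<\pi$. In that case

$$4U_0=\cos p+\cos q-2\cos(p+q).$$

Slide the double point to the nearer endpoint, and then bring in the last point. Neither move increases $U_0$, and the path ends in $U^*$. Thus $g=0$ on configurations that are not interlaced.

**Part 2: The interlaced local minima.** Up to rotation and reflection, the angles of $z_1,z_{1'},z_2,z_{2'}$ are

$$\tfrac\pi2-\alpha_1,\qquad-\tfrac\pi2+\alpha_1,\qquad\alpha_3+\alpha_2,\qquad\pi+\alpha_3-\alpha_2.$$

Positivity of the four gaps defines an open subset of $(-\pi/2,\pi/2)^3$. Put $x_i=\sin\alpha_i$ and $c_i=\sqrt{1-x_i^2}$. The origin is the square.

Each anchor's nearest candidate is a negative. Write each maximum of two negative similarities as their mean plus half their absolute difference. This gives $U_0=Q_0+Q_1+Q_2$, where

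$$Q_0=1-x_1^2-x_2^2-x_1x_2x_3,$$

$$Q_1=\tfrac12c_2\max(|x_1|c_3,|x_3|c_1),\qquad Q_2=\tfrac12c_1\max(|x_2|c_3,|x_3|c_2).$$

Here $Q_i$, for $i=1,2$, collects the absolute differences for anchors $i$ and $i'$.

If $|x_i|\ne|x_3|$ for some $i\in\{1,2\}$, then $U_0$ is locally strictly concave in $x_i$. A local minimum must therefore satisfy $|x_1|=|x_2|=|x_3|=\rho$. Along each such ray,

$$U_0=1+\rho-2\rho^2-\rho^3\pm\rho^3,$$

which is strictly concave for $\rho>0$. So only the origin can be a local minimum.

By Proposition 5, $D>0$. By (14), the points of $\mathcal B=\{g=D\}$ are local minima. Hence $\mathcal B$ consists of the interlaced squares.

**Part 3: The height of the pass.** The cube $\mathcal C=\{\max_i|x_i|\le\frac14\}$ lies in the interlaced region, and $U_0>0$ on it. Every path from the square to $U^*$ crosses $\partial\mathcal C$.

On the faces $|x_3|=\frac14$,

$$U_0\ge1-\tfrac18-\tfrac1{64}+\tfrac{15}{64}>\tfrac{17}{16}.$$

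On the faces $|x_1|=\frac14$, put $\rho=\max(|x_2|,|x_3|)\le\frac14$. Then

$$Q_0+Q_1\ge\tfrac{17}{16}-\tfrac{11}8\rho^2,\qquad Q_2\ge\tfrac{15}{32}\rho,\qquad U_0\ge\tfrac{17}{16}+\tfrac\rho8.$$

For anchors $2$ and $2'$, use the inequality

$$\ln(e^{\beta s}+e^{\beta s'})\ge\ln2+\beta(s+s')/2.\tag{24}$$

It gives $\mathcal L_\beta\ge\beta(Q_0+Q_1)+\frac12\ln2$. Use this bound when $\rho\le\beta^{-2/3}$, and use $\mathcal L_\beta\ge\beta U_0$ otherwise. The faces $|x_2|=\frac14$ are symmetric. Thus

$$\min_{\partial\mathcal C}\mathcal L_\beta\ge\tfrac{17}{16}\beta+\tfrac12\ln2-o(1).$$

For the matching upper bound, follow the path $x_2=x_3=0$, $0\le x_1\le1$. Along it, $U_0=1+x_1/2-x_1^2$, whose maximum $\frac{17}{16}$ is attained only at $x_1=\frac14$. The endpoint is not interlaced, so it has $h=U_0=\frac12$ by Part 1.

Near $x_1=\frac14$ on this path, anchors $1,1'$ have a unique nearest candidate, and anchors $2,2'$ have exactly two. Hence $\mathcal L_\beta=\beta U_0+\frac12\ln2+o(1)$ uniformly there. Using (3) elsewhere, we obtain

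$$h_\beta(\text{square})=\tfrac{17}{16}\beta+\tfrac12\ln2+o(1).\tag{25}$$

Since $U_0=1$ at the square, (10) gives $D=\frac1{16}$.

**Part 4: The bottom of the well.** By (10), any maximizer of $g_\beta$ has $g\ge D-2L_N/\beta$. Such points approach the squares. For large $\beta$, they have the same value of $h_\beta$ as the square by (9), and $U_0\le1+2L_N/\beta$ by (14).

Near the origin, $U_0\ge1+\frac14\max_i|x_i|$. The coordinates of a maximizer are therefore $O(1/\beta)$. Applying (24) to all four anchors gives, at a maximizer,

$$\mathcal L_\beta\ge\beta Q_0+\ln2=\beta+\ln2-o(1).$$

At the square itself, $\mathcal L_\beta=\beta+\ln(2+e^{-\beta})$. Subtracting from (25),

$$\Gamma(\beta)=\frac\beta{16}-\frac12\ln2+o(1).$$

Thus $E=-\frac12\ln2$, and (4) gives the stated threshold. ∎
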